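# Strong convergence of an inertial viscosity algorithm without common fixed points, with an application in image recovery

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Jailoka, Suantai and Hanjing proved the strong convergence of an inertial viscosity algorithm for a sequence of nonexpansive operators that has a common fixed point and satisfies the condition (Z). We study the same algorithm without these two hypotheses. We first prove a deterministic theorem that contains theirs: the iterates approach in norm an orbit of the unregularized iteration, provided this orbit satisfies an averaged form of (Z). We then treat every stationary ergodic sequence of nonexpansive operators with a finite first moment on a separable Hilbert space, for a constant relaxation parameter and slowly varying viscosity weights $\gamma_n$. If the iterates are bounded in $L^1$, they approach in $L^1$ the stationary orbit that solves a variational inequality. For nonincreasing weights the convergence is almost sure when $n\gamma_n$ is bounded, and this bound is necessary for the statement to hold for all such sequences. We apply the results to image recovery from a stream of noisy frames.

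*Key words and phrases.* viscosity approximation, inertial algorithms, strong convergence, stationary sequences, nonlinear ergodic theorems, forward-backward algorithms.

## 1. INTRODUCTION

Many imaging devices deliver a stream of degraded frames

$$\eta_n=B_nx+\varepsilon_n,\qquad n\ge1, \tag{1.1}$$

where $x\in\mathbb R^N$ is the unknown image, $B_n$ is a blurring matrix and $\varepsilon_n$ is noise. Each frame gives its own LASSO problem

$$\min_{x\in\mathbb R^N}\Big\{\tfrac12\|\eta_n-B_nx\|_2^2+\nu\|x\|_1\Big\}. \tag{1.2}$$

This is the minimization of a sum $f_1+f_2$ of convex functions in which $\nabla f_1$ is $L$-Lipschitz continuous. Its solutions are the fixed points of the forward-backward operator $\operatorname{prox}_{cf_2}(I-c\nabla f_1)$, which is nonexpansive for $0<c<2/L$. A stream of frames thus produces a sequence $\{T_n\}$ of nonexpansive operators. Because of the noise, they usually have no common fixed point.

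For a single nonexpansive operator $T$ on a Hilbert space, a standard strongly convergent scheme is the *viscosity approximation method* [13, 18, 22, 24]

$$x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Tx_n, \tag{1.3}$$

where $g$ is a contraction. Jailoka, Suantai and Hanjing [15] proposed an inertial variant for a sequence $\{T_n\}$, recalled below as Algorithm 1. Their main result [15, Theorem 3.1] assumes that $\Gamma=\bigcap_n\operatorname{Fix}(T_n)$ is nonempty and that $\{T_n\}$ satisfies the condition (Z). It concludes that the iterates converge strongly to the point $x^*=P_\Gamma g(x^*)$.

A common fixed point is also the basic hypothesis in the related results [2, 3, 9], and the cyclic case goes back to Bauschke [4]. Stochastic Halpern methods such as those of Bravo and Contreras [7] and Colao and Foglia [10] aim at a fixed point of one deterministic operator, and suppress the noise by minibatches or vanishing steps. For independent, identically distributed operators without a common fixed point, Hermer, Luke and Sturm [14] study the iteration without viscosity. In Euclidean space, when an invariant measure exists, they obtain convergence in distribution for averaged operators and Cesàro convergence of the laws for nonexpansive ones.

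In this paper we keep Algorithm 1 unchanged and replace the common fixed point by a moving target, namely an orbit of the iteration without viscosity and inertia.

- Theorem 3.1 gives norm convergence to such an orbit under an averaged condition (M), with the parameter conditions of [15]. The hypotheses of [15] imply (M), so [15, Theorem 3.1] is a special case.
- Theorem 3.2 covers every stationary ergodic sequence of nonexpansive operators with a finite first moment on a separable Hilbert space. It assumes no common fixed point, condition (Z), averagedness, independence or compactness. In exchange, the relaxation parameter is constant and the weights vary slowly. The iterates are either unbounded in $L^1$, or approach in $L^1$ a uniquely selected stationary orbit. In the second case the convergence is almost sure if $\gamma_n$ is nonincreasing and $n\gamma_n$ is bounded.
- Proposition 4.1 shows that, among nonincreasing weights, the bound on $n\gamma_n$ cannot be relaxed at all.

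For square-integrable data, mean convergence of the plain scheme (1.3) can also be obtained by applying [22, 24] to an operator on $L^2$. That argument gives neither almost sure convergence nor the first-moment statement. The nearest pointwise result known to us is Wittmann's ergodic theorem for order-preserving nonlinear operators on scalar functions [21], which concerns a different class of operators.

Several ingredients are classical. We compare the iterates with a Browder curve [8], following Shioji and Takahashi [19], and prove convergence of that curve by an identity used by Crandall and Pazy [11]. The reduction to a prescribed anchor is due to Suzuki [20]. Our existence argument adapts Edelstein's asymptotic center [12]. Proposition 4.1 is modelled on the divergence of short moving ergodic averages [1, 6].

Section 2 collects definitions and lemmas. Section 3 contains the convergence theorems and their consequence for convex minimization. Section 4 treats image recovery and the sharpness of the hypotheses.

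## 2. PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space and $I$ is the identity. The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$. A point $p\in K$ equals $P_Kx$ exactly when $\langle x-p,y-p\rangle\le0$ for all $y\in K$.

**Definition 2.1.** An operator $T:\mathcal H\to\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $\kappa<1$. It is *averaged* if $T=(1-\alpha)I+\alpha T'$ with $\alpha\in(0,1)$ and $T'$ nonexpansive.

If $T$ is averaged, strict convexity of the norm shows that $\|Tx-Ty\|=\|x-y\|$ implies $Tx-Ty=x-y$.

**Definition 2.2** ([2]). A sequence $\{T_n\}$ with a nonempty common fixed point set $\Gamma$ satisfies the *condition (Z)* if $\Gamma$ contains all weak cluster points of every bounded sequence $\{v_n\}$ with $v_n-T_nv_n\to0$.

The same conclusion then holds along subsequences, since the missing terms can be filled in with a point of $\Gamma$.

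**Definition 2.3.** Let $\mathcal H$ be separable. Let $\sigma$ be an invertible, bimeasurable, measure-preserving ergodic transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$. Let $T:\Omega\times\mathcal H\to\mathcal H$ be measurable in the first variable and nonexpansive in the second. We call the random operators $T_n=T(\sigma^n\omega,\cdot)$ a *stationary ergodic sequence*.

Examples are independent, identically distributed (i.i.d.) operators, operators driven by a stationary ergodic Markov chain, and periodic or quasi-periodic sequences with a uniformly random phase. We write $L^1$ for the space of integrable $\mathcal H$-valued random variables. Relations between random variables are understood almost surely.

**Lemma 2.1.**

(i) (Birkhoff, see [17].) *If $f$ is real and integrable, then $\frac1n\sum_{j=1}^nf\circ\sigma^j\to\mathbb Ef$ almost surely.*

(ii) (Komlós [16].) *Every $L^1$-bounded sequence of real random variables has a subsequence whose arithmetic means converge almost surely to an integrable random variable.*

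**Lemma 2.2** ([23]). *Let $a_n,d_n\ge0$ and $t_n\in(0,1)$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nc_n+d_n$. If $\sum t_n=\infty$, $\limsup c_n\le0$ and $\sum d_n<\infty$, then $a_n\to0$.*

Let $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. For a real sequence $c=\{c_n\}$ define

$$A_1(c)=0,\qquad A_{n+1}(c)=(1-\lambda_n)A_n(c)+\lambda_nc_n,\qquad \mathcal M(c_n)=\limsup_{n\to\infty}A_n(c).$$

Each $A_n$ is linear and order preserving. Moreover, $A_n(1)=1-\prod_{j<n}(1-\lambda_j)\to1$. Hence $\mathcal M$ is subadditive on bounded sequences, ignores finitely many terms, and satisfies $\mathcal M(c_n)\le\limsup c_n$. Also,

$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_nc_n\ \text{ for large }n\quad\Longrightarrow\quad\limsup a_n\le\mathcal M(c_n). \tag{2.1}$$

**Lemma 2.3.**

(i) *Suppose that $\sum|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$. If $c_n=b_n-b_{n+1}$ with $\{b_n\}$ bounded, then $A_n(c)\to0$.*

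(ii) *Suppose that $\{\lambda_n\}$ is nonincreasing and $\ell=\sup n\lambda_n<\infty$. If $(c_1+\dots+c_n)/n\to\bar c\in\mathbb R$, then $A_n(c)\to\bar c$.*

*Proof.* If $c_n=b_n-b_{n+1}$, then $F_n=A_n(c)+\lambda_nb_n$ satisfies

$$F_{n+1}=(1-\lambda_n)F_n+\lambda_n^2b_n+(\lambda_{n+1}-\lambda_n)b_{n+1}.$$

Lemma 2.2, applied to $|F_n|$, gives (i).

For (ii) we may assume $\bar c=0$. Put $b_n=-\sum_{j<n}c_j$ and fix $\varepsilon>0$. For large $n$ we have $|b_n|\le\varepsilon(n-1)$. Then $G_n=|F_n|+\varepsilon(n-1)\lambda_n$ satisfies $|A_n(c)|\le G_n$ and

$$G_{n+1}\le(1-\lambda_n)|F_n|+\varepsilon\ell\lambda_n+\varepsilon n\lambda_n\le(1-\lambda_n)G_n+\varepsilon(1+2\ell)\lambda_n.$$

By (2.1), $\limsup|A_n(c)|\le\varepsilon(1+2\ell)$. ∎

We end with estimates for one step of the algorithm. For a nonexpansive $T$, $\beta\in(0,1)$ and $t\in[0,1)$, put $\bar t=t/(1-t)$ and

$$S=(1-\beta)T+\beta T^2,\qquad D=T-T^2,\qquad \Phi^t(x,u)=(1-\beta)Tx+\beta T\big((1-t)Tx+tu\big). \tag{2.2}$$

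Note that $Sx=\Phi^0(x,u)=\Phi^t(x,Tx)$.

**Lemma 2.4.** *Let $s,t\in[0,1)$, $z=(1-t)Tx+tu$ and $z'=(1-s)Tx'+su$.*

(i) $\|\Phi^t(x,u)-\Phi^t(x',u')\|\le(1-\beta t)\|x-x'\|+\beta t\|u-u'\|$.

(ii) $\|\Phi^t(x,u)-\Phi^s(x',u)\|^2\le\|x-x'\|^2-2\beta\langle\bar t(z-u)-\bar s(z'-u),z-z'\rangle$.

(iii) *If $r=Tq$, $\|x-q\|\le R$ and $\|u-r\|\le R$, then*

$$\|\Phi^t(x,u)-Sq\|^2\le(1-\beta t)\|x-q\|^2+2\beta t\langle u-r,Tx-r\rangle+7\beta t^2R^2-\tfrac12\beta(1-\beta)\|Dx-Dq\|^2.$$

*Proof.* Part (i) follows from the triangle inequality.

For (ii), use $Tx=z+\bar t(z-u)$ and $Tx'=z'+\bar s(z'-u)$ to get

$$\|z-z'\|^2\le\|Tx-Tx'\|^2-2\langle\bar t(z-u)-\bar s(z'-u),z-z'\rangle.$$

The left side of (ii) is at most $(1-\beta)\|Tx-Tx'\|^2+\beta\|z-z'\|^2$, and (ii) follows.

The left side of (iii) equals

$$(1-\beta)\|Tx-r\|^2+\beta\|Tz-Tr\|^2-\beta(1-\beta)\|(Tx-Tz)-Dq\|^2.$$

Here $\|Tx-r\|\le\|x-q\|$. Expanding $z-r=(1-t)(Tx-r)+t(u-r)$ gives

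$$\|Tz-Tr\|^2\le\|z-r\|^2\le(1-t)\|x-q\|^2+2t\langle u-r,Tx-r\rangle+3t^2R^2.$$

Finally, $\|(Tx-Tz)-Dx\|\le\|Tx-z\|\le2tR$, so

$$\|(Tx-Tz)-Dq\|^2\ge\tfrac12\|Dx-Dq\|^2-4t^2R^2.$$

These estimates prove (iii). ∎

## 3. METHODS AND CONVERGENCE RESULTS

We start from the following hypotheses only:

- $\{T_n\}$ is a sequence of nonexpansive operators on $\mathcal H$;
- $g:\mathcal H\to\mathcal H$ is a $\kappa$-contraction.

---

**Algorithm 1** ([15]).

**Initialization.** Choose $x_0,x_1\in\mathcal H$, positive sequences $\{\beta_n\},\{\gamma_n\},\{\tau_n\}$, and a bounded nonnegative sequence $\{\mu_n\}$.

**Step 1.** Put $\theta_n=\min\{\mu_n,\tau_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\mu_n$ otherwise.

**Step 2.** Put

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_ng(w_n),\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.\end{cases}$$

Increase $n$ by one and repeat.

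---

From now on $\lambda_n=\beta_n\gamma_n$, and $A_n,\mathcal M$ refer to these weights. The control conditions of [15] are

- (C1) $0<\epsilon_1\le\beta_n\le\epsilon_2<1$;
- (C2) $0<\gamma_n<1$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;
- (C3) $\tau_n/\lambda_n\to0$.

They imply $\gamma_n\to0$. Let $S_n,D_n,\Phi_n^t$ be given by (2.2) for $T_n$ and $\beta_n$. Then

$$x_{n+1}=\Phi_n^{\gamma_n}(w_n,g(w_n)),\qquad\|w_n-x_n\|\le\tau_n.$$

An *orbit* is a sequence $\{q_n\}$ with $q_{n+1}=S_nq_n$. Every common fixed point is a constant orbit.

**Definition 3.1.** Let $\{q_n\}$ be an orbit, put $r_n=T_nq_n$, and let $\{u_n\}\subset\mathcal H$. The pair $(\{q_n\},\{u_n\})$ satisfies the *condition (M)* if $\{u_n-r_n\}$ is bounded and

$$\inf_{K\ge0}\mathcal M\Big(\langle u_n-r_n,T_nv_n-r_n\rangle-K\|D_nv_n-D_nq_n\|^2\Big)\le0$$

for every sequence $\{v_n\}$ such that $\{v_n-q_n\}$ is bounded and $v_{n+1}-S_nv_n\to0$.

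**Theorem 3.1.** *Assume (C1)–(C3). If $\{q_n\}$ is an orbit and $(\{q_n\},\{g(q_n)\})$ satisfies (M), then every sequence generated by Algorithm 1 satisfies $\|x_n-q_n\|\to0$.*

*Proof.* First let $(\{q_n\},\{u_n\})$ be any pair satisfying (M), and let $R\ge\sup\|u_n-r_n\|$. Define

$$y_1=q_1,\qquad y_{n+1}=\Phi_n^{\gamma_n}(y_n,u_n). \tag{3.1}$$

Since $q_{n+1}=\Phi_n^{\gamma_n}(q_n,r_n)$, Lemma 2.4(i) and induction give

$$\|y_n-q_n\|\le R,\qquad\|y_{n+1}-S_ny_n\|\le\lambda_n\|u_n-T_ny_n\|\le2R\lambda_n. \tag{3.2}$$

Put

$$a_n=\|y_n-q_n\|^2,\qquad s_n=\langle u_n-r_n,T_ny_n-r_n\rangle,\qquad\delta_n=\|D_ny_n-D_nq_n\|.$$

By Lemma 2.4(iii),

$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_n(2s_n+7R^2\gamma_n)-\tfrac12\beta_n(1-\beta_n)\delta_n^2. \tag{3.3}$$

Fix $K\ge0$. By (C1) and (C2), $\frac12\beta_n(1-\beta_n)\ge2K\lambda_n$ for large $n$. Hence (2.1) yields $\limsup a_n\le2\mathcal M(s_n-K\delta_n^2)$. By (3.2), the condition (M) applies to $v_n=y_n$. Taking the infimum over $K$, we obtain

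$$\|y_n-q_n\|\to0. \tag{3.4}$$

Now take $u_n=g(q_n)$. Lemma 2.4(i) gives

$$\|x_{n+1}-y_{n+1}\|\le(1-\lambda_n)\|w_n-y_n\|+\kappa\lambda_n\|w_n-q_n\|,$$

and therefore

$$\|x_{n+1}-y_{n+1}\|\le\big(1-(1-\kappa)\lambda_n\big)\|x_n-y_n\|+\kappa\lambda_n\|y_n-q_n\|+\tau_n. \tag{3.5}$$

By (3.4), (C3) and Lemma 2.2, $x_n-y_n\to0$. ∎

Inequality (3.5) holds for every orbit, without (M). We now give two ways to verify (M). The second uses the following slow variation condition:

- (C4) $\sum|\gamma_{n+1}-\gamma_n|<\infty$ or $\gamma_{n+1}/\gamma_n\to1$.

**Proposition 3.1.** *Assume (C1) and (C2).*

(a) *If $\Gamma\neq\emptyset$, $\{T_n\}$ satisfies (Z), and $x^*=P_\Gamma g(x^*)$, then the constant sequences $q_n=x^*$ and $u_n=g(x^*)$ satisfy (M).*

(b) *Let $\beta_n=\beta$ for all $n$ and assume (C4). Let $\{q_n\}$ be an orbit with $\|u_n-r_n\|\le R$. Suppose that for each $\varepsilon>0$ there are $t\in(0,1)$ and a sequence $\{Y_n\}$ such that, with $Z_n=(1-t)T_nY_n+tu_n$,*

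$$Y_{n+1}=\Phi_n^t(Y_n,u_n),\qquad\|Y_n-q_n\|\le R,\qquad\mathcal M(\|Z_n-r_n\|)\le\varepsilon.$$

*Then $(\{q_n\},\{u_n\})$ satisfies (M).*

*Proof.* Let $\{v_n\}$ be as in Definition 3.1, and put $s_n=\langle u_n-r_n,T_nv_n-r_n\rangle$. This sequence is bounded.

(a) The sequence $v_n'=T_nv_n$ is bounded, and $\delta_n:=\|D_nv_n-D_nq_n\|=\|v_n'-T_nv_n'\|$. Fix $\varepsilon>0$. There is $\delta>0$ such that $s_n\le\varepsilon$ for all large $n$ with $\delta_n\le\delta$. Otherwise $\delta_n\to0$ and $s_n>\varepsilon$ along a subsequence. Then (Z) would give $v\in\Gamma$ with $\langle g(x^*)-x^*,v-x^*\rangle\ge\varepsilon$, contradicting $x^*=P_\Gamma g(x^*)$.

With $K=\delta^{-2}\sup|s_n|$ we get $s_n-K\delta_n^2\le\varepsilon$ for all large $n$. This proves (M).

(b) Enlarge $R$ so that $\|v_n-q_n\|\le R$ as well. Put $b_n=\|Y_n-v_n\|^2$ and $e_n=\|v_{n+1}-S_nv_n\|$. Lemma 2.4(ii) with $x=Y_n$, $x'=v_n$ and $s=0$ gives

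$$2\beta\bar t\,\langle u_n-Z_n,T_nv_n-Z_n\rangle\le b_n-\|Y_{n+1}-S_nv_n\|^2\le b_n-b_{n+1}+4Re_n.$$

Since $\|Z_n-r_n\|\le R$, we also have

$$s_n-\langle u_n-Z_n,T_nv_n-Z_n\rangle=\langle Z_n-r_n,(T_nv_n-Z_n)+(u_n-r_n)\rangle\le3R\|Z_n-r_n\|.$$

Thus

$$s_n\le\frac{b_n-b_{n+1}+4Re_n}{2\beta\bar t}+3R\|Z_n-r_n\|. \tag{3.6}$$

The sequence $\{b_n\}$ is bounded and $e_n\to0$. By Lemma 2.3(i), $\mathcal M(s_n)\le3R\varepsilon$. So (M) holds with $K=0$. ∎

**Remark 3.1.** Theorem 3.1 and Proposition 3.1(a) together give [15, Theorem 3.1], with no additional restriction on the parameters.

We turn to stationary sequences, for which the target orbit can be constructed and identified. Our hypotheses are now:

- $\mathcal H$ is separable and $T_n=T(\sigma^n\omega,\cdot)$ is a stationary ergodic sequence;
- $\mathbb E\|T(\cdot,0)\|<\infty$;
- $\beta_n=\beta\in(0,1)$ for all $n$;
- $g$ is a $\kappa$-contraction, and $g$, $x_0$, $x_1$, $\gamma_n$, $\tau_n$, $\mu_n$ are deterministic.

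Write $S(\omega,\cdot)$ and $\Phi^t(\omega;\cdot,\cdot)$ for the maps (2.2) built from $T(\omega,\cdot)$. For $X\in L^1$ put $\widehat X(\omega)=T(\omega,X(\omega))$, so that $\widehat X\in L^1$. The set of integrable *stationary orbits* is

$$\mathcal Q=\{Q\in L^1:\ Q(\sigma\omega)=S(\omega,Q(\omega))\text{ almost surely}\}.$$

If $Q\in\mathcal Q$, then $q_n=Q(\sigma^n\omega)$ is an orbit for almost every $\omega$, and $r_n=\widehat Q(\sigma^n\omega)$. For almost sure convergence we use the following condition, which implies (C4):

- (C5) $\{\gamma_n\}$ is nonincreasing and $\sup n\gamma_n<\infty$.

**Theorem 3.2.** *Under these hypotheses and (C2)–(C4), let $\{x_n\}$ be generated by Algorithm 1. The following are equivalent:*

(a) $\sup_n\mathbb E\|x_n\|<\infty$;

(b) $\sup_n\mathbb E\|S_n\cdots S_10\|<\infty$;

(c) $\mathcal Q\ne\emptyset$.

*If they hold, there is exactly one $Q^*\in\mathcal Q$ such that*

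$$\mathbb E\big\langle g(Q^*)-\widehat{Q^*},\ \widehat Q-\widehat{Q^*}\big\rangle\le0\qquad\text{for all }Q\in\mathcal Q, \tag{3.7}$$

*and*

(i) $\mathbb E\|x_n-Q^*\circ\sigma^n\|\to0$;

(ii) *if (C5) holds, $\|x_n(\omega)-Q^*(\sigma^n\omega)\|\to0$ for almost every $\omega$.*

*Proof.* We assume (c) in Steps 1–5 and prove the equivalence in Step 6.

*Step 1: the geometry of $\mathcal Q$.* For $Q,Q'\in\mathcal Q$,

$$\begin{aligned}\|Q-Q'\|\circ\sigma&\le(1-\beta)\|\widehat Q-\widehat{Q'}\|+\beta\|T(\cdot,\widehat Q)-T(\cdot,\widehat{Q'})\|\\&\le\|\widehat Q-\widehat{Q'}\|\le\|Q-Q'\|.\end{aligned} \tag{3.8}$$

The two ends have the same finite expectation, so equality holds throughout. By ergodicity, both $\|Q-Q'\|$ and $\|\widehat Q-\widehat{Q'}\|$ equal one constant $d(Q,Q')$. In particular, the expectation in (3.7) is defined. Since $\mathcal Q$ is closed in $L^1$, the metric space $(\mathcal Q,d)$ is complete.

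Given $U\in L^1$, we say that $P\in\mathcal Q$ *solves* $\mathrm V(U)$ if

$$\mathbb E\langle U-\widehat P,\widehat Q-\widehat P\rangle\le0\qquad\text{for all }Q\in\mathcal Q.$$

Suppose that $P$ solves $\mathrm V(U)$ and $P'$ solves $\mathrm V(U')$. Adding the two inequalities gives $d(P,P')^2\le\mathbb E\langle U-U',\widehat P-\widehat{P'}\rangle$. Hence

$$d(P,P')\le\mathbb E\|U-U'\|. \tag{3.9}$$

So $\mathrm V(U)$ has at most one solution, which we denote by $\Pi(U)$ when it exists.

*Step 2: solving $\mathrm V(U)$ for a truncated anchor.* Suppose that $\|U-\widehat Q\|\le\rho$ for some $Q\in\mathcal Q$ and some constant $\rho$. Fix $t\in(0,1)$. Consider the random variables $Y$ with $\|Y-Q\|\le\rho$, equipped with the essential supremum metric. By Lemma 2.4(i) and $Q\circ\sigma=\Phi^t(\cdot\,;Q,\widehat Q)$, the map

$$Y\mapsto\Phi^t(\cdot\,;Y,U)\circ\sigma^{-1}$$

is a $(1-\beta t)$-contraction of this complete space into itself. Let $Y^t$ be its fixed point and put $Z^t=(1-t)\widehat{Y^t}+tU$. Then $\|Z^t-\widehat Q\|\le\rho$ and $\|Z^t-U\|\le2\rho$.

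Take expectations in Lemma 2.4(ii). Since $\sigma$ preserves $\mathbb P$, the squared norms cancel and

$$\mathbb E\langle\bar t(Z^t-U)-\bar s(Z^s-U),Z^t-Z^s\rangle\le0. \tag{3.10}$$

This also holds for $s=0$ if $Y^0$ is any $Q'\in\mathcal Q$ and $Z^0=\widehat{Q'}$, because $Q'-Q$ is bounded.

Put $h(t)=\mathbb E\|Z^t-U\|^2\le4\rho^2$. The identity

$$2\langle\bar tx-\bar sx',x-x'\rangle=(\bar t-\bar s)(\|x\|^2-\|x'\|^2)+(\bar t+\bar s)\|x-x'\|^2$$

turns (3.10) into

$$(\bar t+\bar s)\,\mathbb E\|Z^t-Z^s\|^2\le(\bar t-\bar s)\big(h(s)-h(t)\big),\qquad0<s<t.$$

So $h$ is nonincreasing and $\mathbb E\|Z^t-Z^s\|^2\le h(s)-h(t)$. As $h$ is bounded, there is a random variable $Z$ with $\mathbb E\|Z^t-Z\|^2\to0$ as $t\downarrow0$.

Define $P$ by $P\circ\sigma=(1-\beta)Z+\beta T(\cdot,Z)$. We have $\|\widehat{Y^t}-Z^t\|\le2\rho\bar t$ and

$$Y^t\circ\sigma=(1-\beta)\widehat{Y^t}+\beta T(\cdot,Z^t).$$

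It follows that $\mathbb E\|Y^t-P\|^2\to0$, and then that $\widehat P=Z$. Hence $P\in\mathcal Q$ and $d(P,Q)\le\rho$. Finally, (3.10) with $s=0$ gives $\mathbb E\langle U-Z^t,\widehat{Q'}-Z^t\rangle\le0$ for every $Q'\in\mathcal Q$. Letting $t\downarrow0$ shows that $P=\Pi(U)$.

*Step 3: convergence for a truncated anchor.* Keep $U$ and $P$ from Step 2, and put $R=2\rho$. Consider

$$q_n=P\circ\sigma^n,\qquad u_n=U\circ\sigma^n,\qquad Y_n=Y^t\circ\sigma^n,\qquad Z_n=Z^t\circ\sigma^n.$$

Then $\|u_n-r_n\|\le R$, $\|Y_n-q_n\|\le R$ and $Y_{n+1}=\Phi_n^t(Y_n,u_n)$. Let $y_n^U$ be the sequence (3.1), and put $\varepsilon(t)=\mathbb E\|Z^t-\widehat P\|$. By Step 2, $\varepsilon(t)\to0$ as $t\downarrow0$.

Estimates (3.2), (3.3) and (3.6), with $v_n=y_n^U$, use only the bounds and recursions just stated. Taking expectations in them gives

$$\mathbb Ea_{n+1}\le(1-\lambda_n)\mathbb Ea_n+\lambda_n\left(\frac{\mathbb Eb_n-\mathbb Eb_{n+1}+8R^2\lambda_n}{\beta\bar t}+6R\varepsilon(t)+7R^2\gamma_n\right),$$

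where $a_n=\|y_n^U-q_n\|^2$ and $0\le b_n\le4R^2$. By (2.1) and Lemma 2.3(i), $\limsup\mathbb Ea_n\le6R\varepsilon(t)$. Letting $t\downarrow0$, we get

$$\mathbb E\|y_n^U-\Pi(U)\circ\sigma^n\|\to0. \tag{3.11}$$

Suppose that (C5) holds. By Lemmas 2.1(i) and 2.3(ii), for almost every $\omega$ we have $\mathcal M(\|Z_n-r_n\|)=\varepsilon(t)$ simultaneously for $t=1/2,1/3,\dots$. For these $\omega$, Proposition 3.1(b) gives (M), and (3.4) gives

$$\|y_n^U-\Pi(U)\circ\sigma^n\|\to0\quad\text{almost surely}. \tag{3.12}$$

*Step 4: construction of $Q^*$.* Let $U\in L^1$ be arbitrary and fix $Q\in\mathcal Q$. Put $U_k=U$ where $\|U-\widehat Q\|\le k$, and $U_k=\widehat Q$ elsewhere. Then $U_k\to U$ in $L^1$, and Step 2 applies to each $U_k$.

By (3.9), $P_k=\Pi(U_k)$ converges in $(\mathcal Q,d)$ to some $P$. Now $U_k-\widehat{P_k}\to U-\widehat P$ in $L^1$. For each $Q'\in\mathcal Q$, the bounded variables $\widehat{Q'}-\widehat{P_k}$ converge to $\widehat{Q'}-\widehat P$ in essential supremum norm. Therefore $P$ solves $\mathrm V(U)$.

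Thus $\Pi$ is defined on all of $L^1$. By (3.9), $Q\mapsto\Pi(g(Q))$ is a $\kappa$-contraction of $(\mathcal Q,d)$. Its unique fixed point $Q^*$ is the unique solution of (3.7).

*Step 5: convergence of $\{x_n\}$.* Let $U=g(Q^*)$, let $U_k$ be its truncations from Step 4, and put $f_k=\|U-U_k\|$. Define $y_n$ by (3.1) with $q_n=Q^*\circ\sigma^n$ and $u_n=g(q_n)$. By Lemma 2.4(i) and (3.9),

$$\|y_n-y_n^{U_k}\|\le\mathbb Ef_k+A_n\big(\{f_k\circ\sigma^j\}_j\big).$$

Using (3.9) once more, we obtain

$$\|y_n-q_n\|\le2\,\mathbb Ef_k+A_n\big(\{f_k\circ\sigma^j\}_j\big)+\|y_n^{U_k}-\Pi(U_k)\circ\sigma^n\|.$$

The middle term has expectation at most $\mathbb Ef_k$. Under (C5), it also converges almost surely to $\mathbb Ef_k$, by Lemmas 2.1(i) and 2.3(ii).

Let $n\to\infty$, using (3.11) and (3.12), and then let $k\to\infty$. This shows that $y_n-q_n\to0$ in $L^1$, and almost surely under (C5). Apply Lemma 2.2 to the expectation of (3.5) to obtain (i), and to (3.5) itself to obtain (ii).

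*Step 6: equivalence of (a), (b) and (c).* If (c) holds, then (a) follows from (i). Also (b) follows, because

$$\|S_n\cdots S_10-Q\circ\sigma^{n+1}\|\le\|Q\circ\sigma\|\qquad\text{for }Q\in\mathcal Q.$$

Conversely, put $v_n=x_n$ in case (a), and $v_1=0$, $v_{n+1}=S_nv_n$ in case (b). In both cases $\{v_n\}$ is bounded in $L^1$ and $\mathbb E\|v_{n+1}-S_nv_n\|\to0$. In case (a) the latter follows from

$$\|x_{n+1}-S_nx_n\|\le\tau_n+\lambda_n\big(\|g(0)\|+\|T_n0\|+2\|w_n\|\big).$$

Put $X_n=v_n\circ\sigma^{-n}$ and $e_n=\|X_{n+1}\circ\sigma-S(\cdot,X_n)\|$. Then $\{X_n\}$ is bounded in $L^1$ and $\mathbb Ee_n\to0$.

Apply Lemma 2.1(ii) to the averages $\frac1m\sum_{n\le m}\|X_n\|$. This gives finitely supported probability vectors $(p_{k,n})_{n\ge1}$, nonincreasing in $n$, and an integrable $f$ such that

$$p_{k,1}\to0,\qquad\sum_np_{k,n}\|X_n\|\to f\quad\text{almost surely}.$$

Since $\mathbb E\sum_np_{k,n}e_n\to0$, we may pass to a subsequence in $k$ and assume that $\sum_np_{k,n}e_n\to0$ almost surely. We work on a $\sigma$-invariant set of full measure where these limits hold and $f$ is finite. Let $\psi(x)=\sqrt{1+\|x\|^2}$ and

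$$\varphi(\omega,x)=\limsup_{k\to\infty}\sum_np_{k,n}\,\psi(x-X_n(\omega)).$$

The function $\varphi(\omega,\cdot)$ is convex and $1$-Lipschitz, and

$$\|x\|-f(\omega)\le\varphi(\omega,x)\le1+\|x\|+f(\omega). \tag{3.13}$$

The Hessian of $\psi$ at $x$ is at least $\psi(x)^{-3}I$. For large $k$, the indices with $\|X_n(\omega)\|\le2f(\omega)+2$ have total weight at least $1/2$. So on each ball the sums defining $\varphi(\omega,\cdot)$ are, for large $k$, strongly convex with a common modulus. The same is then true of their upper limit.

Consequently $\varphi(\omega,\cdot)$ has a unique minimizer $Q(\omega)$, and every minimizing sequence converges to it. Minimizing over a countable dense set shows that $Q$ and $m(\omega)=\min\varphi(\omega,\cdot)$ are measurable. By (3.13), $0\le m\le1+f$ and $\|Q\|\le1+2f$, so both are integrable.

Finally, we have $p_{k,n+1}\le p_{k,n}$, $p_{k,1}\to0$ and

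$$\psi\big(S(\omega,x)-X_{n+1}(\sigma\omega)\big)\le\psi(x-X_n(\omega))+e_n(\omega).$$

Summing and passing to the upper limit gives $\varphi(\sigma\omega,S(\omega,x))\le\varphi(\omega,x)$. In particular,

$$m(\sigma\omega)\le\varphi\big(\sigma\omega,S(\omega,Q(\omega))\big)\le m(\omega).$$

The two ends have equal expectations, so equality holds almost surely. Uniqueness of the minimizer gives $S(\omega,Q(\omega))=Q(\sigma\omega)$. Hence $Q\in\mathcal Q$. ∎

For averaged operators the stationary orbits have a simple structure.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $T(\omega,\cdot)$ is averaged for almost every $\omega$. Then any two elements of $\mathcal Q$ differ by a constant vector. If*

$$\Gamma_0=\{x\in\mathcal H:\ T(\omega,x)=x\text{ almost surely}\}$$

*is nonempty, then $\mathcal Q=\Gamma_0$ and $Q^*$ is the point $x^*=P_{\Gamma_0}g(x^*)$.*

*Proof.* Equality in (3.8) and averagedness give

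$$Q-Q'=\widehat Q-\widehat{Q'}=T(\cdot,\widehat Q)-T(\cdot,\widehat{Q'}).$$

So $Q-Q'$ is $\sigma$-invariant, and therefore constant. Taking $Q'\in\Gamma_0$ shows that $Q$ is constant and $\widehat Q=Q$. Now (3.7) is the characterization of the projection onto the closed convex set $\Gamma_0$. ∎

The next consequence concerns the setting of [14]. It holds in infinite dimensions and does not require averagedness.

**Corollary 3.2.** *In the setting of Theorem 3.2, let $\Omega$ be a two-sided product space with i.i.d. coordinates, let $\sigma$ be the shift, and let $T(\omega,\cdot)$ depend only on $\omega_0$. Suppose that the Markov chain $v_{n+1}=S_nv_n$ has an invariant probability measure with a finite first moment. Then the laws of $x_n$ converge in the Wasserstein distance $W_1$ to the law of $Q^*$, which is an invariant measure of this chain.*

*Proof.* Start the chain from the given invariant measure, independently of the operators. Then $\|S_n\cdots S_10\|\le\|v_{n+1}\|+\|v_1\|$, so (b) holds. Convergence in $W_1$ follows from (i).

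The variables $x_n\circ\sigma^{-n}$ depend only on the negative coordinates and converge to $Q^*$ in $L^1$. Hence $Q^*$ is independent of $\omega_0$. Since $S(\cdot,Q^*)=Q^*\circ\sigma$ has the same law as $Q^*$, this law is invariant. ∎

We next consider a stream of convex minimization problems, under the following assumptions:

- $\mathcal H$ is separable, and $(\Omega,\mathcal F,\mathbb P,\sigma)$ is as in Definition 2.3;
- each $f_1(\omega,\cdot)$ is convex and differentiable with an $L$-Lipschitz gradient, and $\nabla f_1(\cdot,x)$ is measurable for each $x$;
- $f_2$ is proper, convex and lower semicontinuous, with a bounded domain;
- $0<c<2/L$, and $g$ is a contraction.

**Algorithm 2.** Run Algorithm 1 with deterministic parameters, $\beta_n=\beta\in(0,1)$, and

$$T_n=\operatorname{prox}_{cf_2}\big(I-c\nabla f_1(\sigma^n\omega,\cdot)\big).$$

**Theorem 3.3.** *Under (C2)–(C4), there is a unique stationary orbit $Q^*$ satisfying (3.7), and the iterates of Algorithm 2 satisfy $\mathbb E\|x_n-Q^*\circ\sigma^n\|\to0$. Under (C5) the convergence is also almost sure. If some point minimizes $f_1(\omega,\cdot)+f_2$ for almost every $\omega$, then $Q^*$ is the point $x^*=P_{\Gamma_0}g(x^*)$, where $\Gamma_0$ is the set of all such points.*

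*Proof.* The forward-backward operator is averaged, and its fixed points are the minimizers [5]. It takes values in the bounded convex set $\operatorname{dom}f_2$. So the first moment is finite and $x_n\in\operatorname{dom}f_2$ for $n\ge2$. Thus (a) holds, and Theorem 3.2 and Corollary 3.1 apply. ∎

## 4. IMAGE RECOVERY AND SHARPNESS OF THE HYPOTHESES

Return to (1.1). Assume that $(B_n,\eta_n)$ is a stationary ergodic sequence with $\|B_n\|^2\le L$, realized on the two-sided sequence space. Let $f_1$ be the quadratic term of (1.2). Let $f_2(x)=\nu\|x\|_1$ on the box $[0,1]^N$ of admissible pixel values, and $f_2=\infty$ outside it.

Take a constant $\beta$, the weights $\gamma_n=1/(50n)$ used in [15], and any $\tau_n=o(1/n)$. Theorem 3.3 shows that almost every run of Algorithm 2 approaches the stationary sequence of images $Q^*(\sigma^n\omega)$. By Lemma 2.1(i),

$$\frac1n\sum_{j=1}^nx_j\to\mathbb EQ^*\quad\text{almost surely}.$$

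The noise may be correlated and need not decay. We do not claim that $\mathbb EQ^*$ minimizes the averaged objective, since the step $c$ is fixed.

Once (Z) is dropped, a moving target can be needed even when a common fixed point exists.

**Example 4.1.** Let $\mathcal H=\mathbb R$ and $g\equiv1$. Let the $\omega_n\in\{-1,1\}$ be i.i.d. with $\mathbb P(\omega_n=1)=p\in(1/2,1)$, and put $T_nx=\omega_n|x|$. The only common fixed point is $0$.

Here $S_n=T_n$. The stationary orbits are $Q=a\,\omega_{-1}$ with $a\ge0$, and $\widehat Q=a\,\omega_0$. Inequality (3.7) becomes

$$(2p-1-a^*)(a-a^*)\le0\qquad\text{for all }a\ge0,$$

so $a^*=2p-1$. For constant $\beta$ and under (C2), (C3) and (C5), we get $x_{n+1}-(2p-1)\omega_n\to0$ almost surely. The iterates therefore do not converge to a point.

The growth bound in (C5) is exact.

**Proposition 4.1.** *Let $\beta_n=\beta\in(0,1)$, and let $\{\gamma_n\}$ be nonincreasing and satisfy (C2), with $\sup n\gamma_n=\infty$. There is a stationary ergodic sequence of metric projections on $\mathbb R$ such that, for $g\equiv1$, $\mu_n=0$ and $x_0=x_1=0$,*

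$$Q^*=0\qquad\text{but}\qquad\limsup_{n\to\infty}x_n(\omega)\ge1-e^{-1}\quad\text{for every }\omega.$$

*Proof.* If $3\cdot2^m\le n<6\cdot2^m$, then $2^m\lambda_{3\cdot2^m}\ge n\lambda_n/6$. We can therefore choose increasing powers of two $N_k$, $k\ge1$, with $N_k\lambda_{3N_k}\ge2^{k+1}$. Then $\ell_k=2^{-k-1}N_k$ is a positive integer.

Let $\Omega$ be the group of $2$-adic integers with Haar measure, and let $\sigma\omega=\omega+1$. This transformation is ergodic. Put

$$E=\bigcup_{k\ge1}\{\omega:\ \omega\bmod N_k\in\{0,\dots,\ell_k-1\}\},$$

so that $\mathbb P(E)\le1/2$. Let $T(\omega,\cdot)=I$ for $\omega\in E$, and $T(\omega,\cdot)=0$ otherwise.

The zero function is a stationary orbit. Any stationary orbit has constant norm, by Step 1 above, and vanishes on $\sigma(\Omega\setminus E)$. Hence $\mathcal Q=\{0\}$.

Fix $\omega$ and $k$. There is $j\in[N_k,2N_k)$ with $\omega+j\equiv0\pmod{N_k}$. For $j\le n<j+\ell_k$ we have $T_n=I$, and thus $1-x_{n+1}=(1-\lambda_n)(1-x_n)$. The weights of these steps sum to at least $\ell_k\lambda_{3N_k}\ge1$. Since all iterates lie in $[0,1]$, it follows that $x_{j+\ell_k}\ge1-e^{-1}$. ∎

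Finally, (C4) cannot simply be deleted from Theorem 3.2.

**Example 4.2.** Let $\Omega=\{-1,1\}$ with the uniform measure and $\sigma\omega=-\omega$. On $\mathbb R$, take $T(\omega,x)=x+\omega$, $g\equiv0$ and $\mu_n=0$. The stationary orbits are $a-(1+\beta)\omega/2$ with $a\in\mathbb R$, and (3.7) selects $a=0$. The error $\xi_n=x_n-Q^*(\sigma^n\omega)$ obeys

$$\xi_{n+1}=(1-\lambda_n)\xi_n-\lambda_n(-1)^n(1-\beta)\omega/2.$$

Take $\gamma_n=1/(2n)$ for even $n$ and $\gamma_n=1/(2n^2)$ for odd $n$. Then (C2) holds. Lemma 2.2, applied to $|\xi_n+(1-\beta)\omega/2|$, gives $\xi_n\to-(1-\beta)\omega/2\ne0$.

## 5. CONCLUSION

The strong convergence theorem of [15] is the constant-orbit case of a theorem about moving targets. For stationary ergodic operators with a finite first moment on a separable Hilbert space, a constant relaxation parameter and slowly varying weights, boundedness in $L^1$ replaces both the common fixed point and the condition (Z). The limit is the stationary orbit characterized by (3.7). Among nonincreasing weights, almost sure convergence holds for this entire class exactly when $n\gamma_n$ is bounded. We have not obtained rates of convergence, and the stationary theorem does not cover a varying relaxation parameter.

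## REFERENCES

[1] Akcoglu, M. A.; del Junco, A. Convergence of averages of point transformations. *Proc. Amer. Math. Soc.* **49** (1975), 265–266.

[2] Aoyama, K.; Kimura, Y. Strong convergence theorems for strongly nonexpansive sequences. *Appl. Math. Comput.* **217** (2011), 7537–7545.

[3] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[4] Bauschke, H. H. The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space. *J. Math. Anal. Appl.* **202** (1996), 150–159.

[5] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[6] Bellow, A.; Jones, R.; Rosenblatt, J. Convergence for moving averages. *Ergodic Theory Dynam. Systems* **10** (1990), 43–62.

[7] Bravo, M.; Contreras, J. P. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338 (2024).

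[8] Browder, F. E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* **24** (1967), 82–90.

[9] Cegielski, A.; Reich, S.; Zalas, R. Regular sequences of quasi-nonexpansive operators and their applications. *SIAM J. Optim.* **28** (2018), 1508–1532.

[10] Colao, V.; Foglia, K. R. On the convergence of HalpernSGD. arXiv:2601.18906 (2026).

[11] Crandall, M. G.; Pazy, A. Semi-groups of nonlinear contractions and dissipative sets. *J. Funct. Anal.* **3** (1969), 376–418.

[12] Edelstein, M. The construction of an asymptotic center with a fixed-point property. *Bull. Amer. Math. Soc.* **78** (1972), 206–208.

[13] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[14] Hermer, N.; Luke, D. R.; Sturm, A. Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. *J. Convex Anal.* **30** (2023), 1073–1114.

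[15] Jailoka, P.; Suantai, S.; Hanjing, A. A fast viscosity forward-backward algorithm for convex minimization problems with an application in image recovery. *Carpathian J. Math.* **37** (2021), 449–461.

[16] Komlós, J. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18** (1967), 217–229.

[17] Krengel, U. *Ergodic Theorems*. de Gruyter, Berlin, 1985.

[18] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[19] Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Amer. Math. Soc.* **125** (1997), 3641–3645.

[20] Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **325** (2007), 342–352.

[21] Wittmann, R. Hopf's ergodic theorem for nonlinear operators. *Math. Ann.* **289** (1991), 239–253.

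[22] Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58** (1992), 486–491.

[23] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

[24] Xu, H. K. Viscosity approximation methods for nonexpansive mappings. *J. Math. Anal. Appl.* **298** (2004), 279–291.
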